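# A Tight Lower Bound for All Single-Message Shuffle Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a shuffler can come to the central Gaussian mechanism when each of $n$ users sends one report. For small $\epsilon$ and $\delta\le n^{-2}$, with $\epsilon^{-2}\log(1/\delta)$ not too large, we prove that every $(\epsilon,\delta)$-differentially private single-message protocol for real summation satisfies
$$
\mathrm{MSE}\ \ge\ c\,\frac{\log(1/\delta)}{\epsilon^2}\,\log\log n .
$$
The users may run different randomizers, these may depend on public coins, and the analyzer is arbitrary. The bound is attained, up to a constant factor, by the shuffle Gaussian mechanism with public offsets. A single message therefore costs a factor $\Theta(\log\log n)$ over the central Gaussian mechanism. The proof treats the analyzer's posterior as a random matching of users to messages and uses the theory of stable polynomials.

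## 1 Introduction

In the shuffle model of differential privacy (DP) [6, 7], users randomize their own data and a shuffler removes the link between each report and its sender. The hope is to recover the accuracy of a trusted curator without trusting the server.

Distributed learning is a main motivation. Its basic step is a private sum, for which the central Gaussian mechanism has mean squared error (MSE) of order
$$V:=\epsilon^{-2}\log(1/\delta).$$
Liew and Takahashi [13] proposed that each user add Gaussian noise of variance $\sigma^2$ and send one report to the shuffler. For the databases $(1,0,\dots,0)$ and $(0,\dots,0)$, their formula gives the order-two Rényi divergence $\log(1+(e^{1/\sigma^2}-1)/n)$. This is close to the central value $1/(n\sigma^2)$ when $\sigma$ is large. Central accuracy at constant $\epsilon$ needs $\sigma$ near $n^{-1/2}$, and there the divergence is huge.

In this pair of databases the other users all sit at one point, far from the target. A protocol can prevent that by giving different users different offsets and noise levels. The usual lower bounds for summation do not apply to such protocols, because they assume identical randomizers. Can some choice of randomizers then match the central Gaussian mechanism with one report per user?

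We show that none can. The main result, Theorem 1, is the bound
$$\mathrm{MSE}=\Omega(V\log\log n).\tag{1}$$
To show that (1) is sharp, we include a short analysis of a shuffle Gaussian mechanism with public offsets (Theorem 2).

The difficulty lies in the analyzer. With identical randomizers and i.i.d. inputs, the optimal analyzer adds up a function of each message [2]. With different randomizers it is a ratio of permanents, and it can undo noise by a process of elimination. We handle this by adding fictitious i.i.d. users. They at most double the error, and they expose $\Omega(\log\log n)$ sources of privacy noise that cannot cancel.

**Related work.** For identical randomizers, Balle et al. [2] showed that the optimal MSE is $\Theta(n^{1/3})$, up to the dependence on $\epsilon,\delta$. Asi et al. [1] extended this to vectors, and Ghazi et al. [10] proved an $\Omega(\log n)$ bound for bits. Takagi and Liew [15] compare identical randomizers, including the Gaussian one, through a shuffle index. With $1+o(1)$ messages per user in expectation, MSE $O(1/\epsilon^2)$ is achievable [11]. For the general single-message protocols considered here, we know of no published lower bound beyond the central $\Omega(1/\epsilon^2)$.

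Our proof uses negative dependence [4, 16], the second-moment form of the spread lemma [14], and dependent random choice [9]. Its first step adapts the covering idea of [2]. Lemma 4 is in the spirit of spectral independence arguments. Theorem 2 uses the blanket and clone technique [2, 8].

**Paper organization.** Section 2 gives the model and two tools. Section 3 proves the lower bound, with one lemma deferred to the Appendix. Section 4 gives the matching mechanism.

## 2 Preliminaries

**Problem formulation.** User $i\in[n]$ holds $x_i\in[0,1]$, and $D=(x_1,\dots,x_n)$. Public coins $\omega$ are drawn independently of $D$. Given $\omega$, the users independently send messages $Y_i\sim\mathcal R_i^\omega(x_i)$ in a standard Borel space $\mathcal Y$. The server sees $\mathcal M(D)=(\omega,S)$, where $S$ lists the messages in uniformly random order. It applies any estimator of $\sum_ix_i$. The MSE is the worst case over $D$.

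**Definition 1 (Differential privacy).** Let $H(P,P')=\sup_E\,[P(E)-e^\epsilon P'(E)]$. A protocol is $(\epsilon,\delta)$-DP if $H(\mathcal M(D),\mathcal M(D'))\le\delta$ whenever $D,D'$ differ in one entry.

We write $\ell=\log\log n$ and assume throughout that $n$ is large and
$$\delta\le n^{-2},\qquad V\le \exp\big((\log n)^{1/5}\big).\tag{2}$$

A real polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane.

**Lemma 1 (Stable polynomials [3, 4, 16]).**

(a) Stability is preserved by the operators $\sum_ka_k\partial_k$ with $a_k\ge0$. It is also preserved by replacing a variable with a real constant or with a nonnegative linear combination of variables.

(b) If a random vector of nonnegative integers has a stable generating polynomial, its distinct coordinates have nonpositive covariance.

(c) If $f(t)+\xi g(t)$ is stable and $f,g\neq0$, then the zeros of $f$ and $g$ are real and weakly interlace.

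Suppose now that the users have independent states, with laws $m_j$ on a finite set. An *assignment* $c$ is a set of (user, state) pairs with distinct users, and $m(c)$ is the probability that it occurs. To *plant* $c$ is to overwrite those users' states accordingly. A random assignment $\gamma$ is *$\eta$-spread* if $\Pr(c\subseteq\gamma)\le\eta\, m(c)$ for all nonempty $c$.

**Lemma 2 (Planting; cf. [14]).** Planting $B$ independent $\eta$-spread assignments, each of size at most $t$, changes the law of the states by at most $B\sqrt{2^t\eta}$ in total variation.

*Proof.* Let $\gamma'$ be an independent copy of $\gamma$. After one planting, the density with respect to the original law has second moment at most
$$\mathbb E\frac1{m(\gamma\cap\gamma')}\le1+\mathbb E_\gamma\sum_{\emptyset\ne c\subseteq\gamma}\frac{\Pr(c\subseteq\gamma')}{m(c)}\le1+2^t\eta .$$
Planting is a Markov kernel, so the errors of successive plantings add. ∎

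## 3 The error of single-message protocols

**Theorem 1 (Lower bound).** There are absolute constants $c,\epsilon_0>0$ such that, under (2) and for $\epsilon\le\epsilon_0$, every $(\epsilon,\delta)$-DP single-message protocol has $\mathrm{MSE}\ge cV\log\log n$.

We take $\epsilon_0=10^{-7}$ and do not optimize constants.

### 3.1 Fixing the coins

Let $\mathcal G$ be the multiples of $2^{-\lceil\log_2n\rceil-1}$ in $[1/2,1)$. Draw $X=(X_1,\dots,X_n)$ with i.i.d. entries, each zero with probability $1/2$ and otherwise uniform on $\mathcal G$.

Let $D^{i\to x}$ be $D$ with its $i$-th entry set to $x$. Let $H_\omega(D,D')$ be the divergence $H$ between the two laws of $S$ given $\omega$, and put
$$\Delta=\sum_i\mathbb E_{x\in\mathcal G}\Big[H_\omega(\mathbf 0^{i\to x},\mathbf 0)+\mathbb E_XH_\omega(X^{i\to0},X^{i\to x})\Big].$$
Privacy gives $\mathbb E_\omega\Delta\le2n\delta$. By Markov's inequality we can fix $\omega$ so that
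$$\Delta\le6n\delta\le6\sqrt\delta\tag{3}$$
and $\tau^2:=\mathbb E\operatorname{Var}(\sum_iX_i\mid S)\le3\,\mathrm{MSE}$.

Replacing each message by its part in a fine enough finite partition preserves (3). By martingale convergence it increases $\tau^2$ by at most one. We may thus assume that $\mathcal Y$ is finite, and it suffices to show $\tau^2=\Omega(V\ell)$. We may also assume $\tau^2\le V\ell$.

Let $Q$ be the least power of two above $\exp((\log n)^{1/4})$, and set
$$K=\lfloor\ell/1000\rfloor,\qquad B=\lceil V^3\rceil,\qquad\kappa=1/100 .$$
Note that $B\ell=Q^{o(1)}$.

### 3.2 Phantom users

A *phantom* with law $\nu$ draws $(y,w)\sim\nu$, sends the message $y$, and has value $w$. Let $\mathsf U$ be the population of real users, with values $X_i$. Let $\mathsf U\nu^b$ be this population together with $b$ independent phantoms. Given a law $\pi$ on $[n]$, let $\mathsf U^-$ be $\mathsf U$ with $B$ users removed. These are drawn i.i.d. from $\pi$, conditioned to be distinct, and are not revealed.

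Each population produces a shuffled list $S$ and a total value $\Sigma$. Two populations are *$\zeta$-close* if they can be coupled so that, with probability at least $1-\zeta$, the lists agree and the totals differ by at most $\zeta$.

**Lemma 3 (Real users can be traded for phantoms).** There are a law $\pi$, a finite set $\mathcal W\subset[0,\ell]$, and a law $\nu$ with full support on $\mathcal Y\times\mathcal W$, such that $\mathsf U^-\nu^B$ and $\mathsf U$ are $Q^{-1+o(1)}$-close.

Moreover, there are at least $K/50$ *groups*, each consisting of $1000$ *cells* $\mathcal C\subset\mathcal W$, with the following properties.

1. All cells are disjoint, and each cell is at distance at least $2^{-17}$ from the rest of $\mathcal W$.
2. Each cell has a law $\nu_{\mathcal C}\le O(\ell)\,\nu$ on $\mathcal Y\times\mathcal C$. It also has a message law $\alpha_{\mathcal C}$ that is at least $\kappa$ times the message marginal of $\nu_{\mathcal C}$.
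3. Each group has a message law $\alpha_0$ such that $H(P_{\alpha_0},P_{\alpha_{\mathcal C}})=O(\sqrt\delta)$ for all its cells. Here $P_\alpha$ is the law of $(X,S)$ for $\mathsf U$ with one extra message drawn from $\alpha$.

*Proof sketch.* An accurate report of a value $x\ge1/2$ must look like the report of some other user holding $0$. That user's reports of large values must in turn be covered by a third user, and so on. Each step loses at most a square root in precision, so the chain lasts $\Omega(\log\log n)$ steps. Reassigning messages along two such chains turns a phantom into a real user. The full proof is in the Appendix.

The posterior of the phantoms is described by a stable polynomial, as in the monomer-dimer theory of [12]. For a list $S=(y_1,y_2,\dots)$, let $a_{jk}$ be the probability that user $j$ sends $y_k$, and consider
$$\prod_{j=1}^n\Big(\sum_ka_{jk}\,\partial_{u_k}\Big)\prod_ku_k\quad\text{evaluated at}\quad u_k=\sum_w\nu(y_k,w)\,t_{k,w}.\tag{4}$$
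This sums over all ways of giving distinct positions to the users and leaving the rest to phantoms. It is therefore proportional to the posterior generating polynomial of the phantoms' (position, value) pairs. It is homogeneous, and stable by Lemma 1(a).

The same holds when $X$ is revealed. It also holds for $\mathsf U^-$: add $B$ dummy positions with $a_{jk}=\pi(j)$, and evaluate their variables at $u_k=0$.

Put $\theta=1/(B\ell)$. For any population define
$$\Phi=\mathbb E\operatorname{Var}(e^{\mathrm i\theta\Sigma}\mid S)=\min_{|g|\le1}\mathbb E\,|e^{\mathrm i\theta\Sigma}-g(S)|^2 .$$
The values of $\Phi$ on $\zeta$-close populations differ by at most $8\zeta$.

**Lemma 4 (Doubling the phantoms).** $\Phi(\mathsf U^-\nu^{2B})\le2\,\Phi(\mathsf U^-\nu^{B})$.

*Proof.* Write $\Phi_b=\Phi(\mathsf U^-\nu^b)$ and condition on $S$. The phantoms' (position, value) pairs $\xi_1,\dots,\xi_b$ are exchangeable. For a real function $g$, stability of (4) shows that $t\mapsto\mathbb E\prod_a(t+g(\xi_a))$ has only real zeros. Newton's inequality then gives $\mathbb E\,g(\xi_1)g(\xi_2)\le(\mathbb E\,g(\xi_1))^2$.

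Let $F=e^{\mathrm i\theta\Sigma}$. Apply this to the real and imaginary parts of $g(\xi_1)=\mathbb E[F\mid\xi_1]-\mathbb EF$. The sum $\sum_ag(\xi_a)$ has variance at most $b\,\mathbb E|g|^2$, and its covariance with $F$ equals $b\,\mathbb E|g|^2$. By Cauchy–Schwarz, $b\,\mathbb E|g|^2\le\operatorname{Var}F$.

Revealing $\xi_1$ leaves the population with $b-1$ phantoms. Averaging over $S$ gives $b(\Phi_b-\Phi_{b-1})\le\Phi_b$, so $\Phi_b/b$ is nonincreasing. ∎

### 3.3 Each group carries noise of order $V$

From now on $X$ is revealed. For $\mathcal C\subset\mathcal W$, let $N_{\mathcal C}$ count the phantoms with value in $\mathcal C$. For any list $S$ containing the users' messages, let $\widehat N_{\mathcal C}(S)$ and $\sigma^2_{\mathcal C}(S)$ be its posterior mean and variance given $(X,S)$ in the population $\mathsf U\nu^{|S|-n}$. These are well defined because $\nu$ has full support.

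Let $\mathcal C$ be nonempty and proper. In (4), set $t_{k,w}=t$ for $w\in\mathcal C$ and $t_{k,w}=1$ otherwise. The resulting polynomial $f_S(t)$ has degree $|S|-n$ and negative real zeros. Hence $N_{\mathcal C}$ is, a posteriori, a sum of independent Bernoulli variables.

Now add a message $y$, and add $\xi$ to its variable $u_k$. This shows that $f_{S+y}+\xi f_S$ is stable. By Lemma 1(c), the two sets of Bernoulli parameters interlace, so
$$0\le\widehat N_{\mathcal C}(S+y)-\widehat N_{\mathcal C}(S)\le1,\qquad|\sigma^2_{\mathcal C}(S+y)-\sigma^2_{\mathcal C}(S)|\le1.\tag{5}$$

**Lemma 5 (Noise in one group).** Let $S_0$ be the list of $\mathsf U\nu^B$. For each group, $\mathbb E\sum_{\mathcal C}\sigma_{\mathcal C}^2(S_0)=\Omega(V)$, where the sum is over its cells.

*Proof.* Put $L=\lceil\log(1/\delta)/(4\epsilon)\rceil$ and $v=\kappa^2L/(448\epsilon)$. Then $v=\Theta(V)$ and $v\ge L$. Let $S$ be $S_0$ with $L$ further i.i.d. messages. Let $N_{\mathcal C}$ count only the original $B$ phantoms, and define
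$$\mathcal F_{\mathcal C}=\big\{\sigma_{\mathcal C}^2(S)\le v+L,\ \ \widehat N_{\mathcal C}(S)<N_{\mathcal C}+\kappa L/4\big\}.$$

First draw the further messages from $\alpha_{\mathcal C}$. By property 2, a number $g\sim\mathrm{Bin}(L,\kappa)$ of them can be regarded as phantoms with law $\nu_{\mathcal C}$. Let $S'$ be $S_0$ together with these. We have $g\ge\kappa L/2$ except with probability $e^{-\kappa L/8}\le e^{-2\epsilon L}$. In that case $\mathcal F_{\mathcal C}$ and (5) imply
$$\sigma^2_{\mathcal C}(S')\le3v,\qquad N_{\mathcal C}+g-\widehat N_{\mathcal C}(S')\ge\kappa L/4.\tag{6}$$
If all $B+g$ phantoms had law $\nu$, Bernstein's inequality for the posterior would bound the probability of such a deviation by $\exp(-\kappa^2L^2/(112v))=e^{-4\epsilon L}$.

Given $g$, consider the density of the actual multiset of phantoms with respect to that i.i.d. law. With $I,I'$ independent uniform $g$-subsets of $[B+g]$, its second moment is at most
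$$\mathbb E\,(O(\ell))^{|I\cap I'|}\le\exp\big(O(\ell)L^2/B\big)\le4 .$$
By Cauchy–Schwarz, (6) has probability at most $2e^{-2\epsilon L}$. Thus $\Pr(\mathcal F_{\mathcal C})\le3e^{-2\epsilon L}$.

Next draw the further messages from $\alpha_0$. Replacing them one at a time and using property 3 gives
$$\Pr(\mathcal F_{\mathcal C})\le3e^{-\epsilon L}+O(Le^{\epsilon L}\sqrt\delta)=o(1).$$
Suppose that $\sum_{\mathcal C}\sigma^2_{\mathcal C}(S_0)\le v$ and that no $\mathcal F_{\mathcal C}$ occurs. By (5), $\widehat N_{\mathcal C}(S)\ge N_{\mathcal C}+\kappa L/4$ for all $1000$ cells. Their union $\mathcal A$ then satisfies $\widehat N_{\mathcal A}(S)\ge N_{\mathcal A}+2L$, and (5) gives $\widehat N_{\mathcal A}(S_0)\ge N_{\mathcal A}+L$.

On the other hand, $\sigma^2_{\mathcal A}(S_0)\le v$ by Lemma 1(b). By Chebyshev's inequality, this situation has probability at most $v/L^2=o(1)$. Hence $\sum_{\mathcal C}\sigma^2_{\mathcal C}(S_0)>v$ with probability $1-o(1)$. ∎

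### 3.4 Proof of Theorem 1

Adding independent phantoms preserves closeness. Lemmas 3 and 4 therefore give
$$\Phi(\mathsf U\nu^B)\le\Phi(\mathsf U^-\nu^{2B})+Q^{-1+o(1)}\le2\Phi(\mathsf U)+Q^{-1+o(1)}\le\theta^2(2\tau^2+1).$$

Let $N_w$ count the phantoms of value $w$, and let $Z=\sum_wwN_w$, so that $0\le\theta Z\le1$. Revealing $X$ and using $1-\cos u\ge u^2/4$ for $|u|\le1$ gives
$$\Phi(\mathsf U\nu^B)\ge\tfrac12\theta^2\,\mathbb E\operatorname{Var}(Z\mid X,S).$$

Given $(X,S)$, put $c_{ww'}=-\operatorname{Cov}(N_w,N_{w'})$ for $w\ne w'$. These numbers are nonnegative by Lemma 1(b). Since $\sum_wN_w=B$ is fixed,
$$\operatorname{Var}Z=\sum_{w<w'}c_{ww'}(w-w')^2,\qquad\sigma_{\mathcal C}^2=\sum_{w\in\mathcal C,\ w'\notin\mathcal C}c_{ww'} .$$
Each pair $\{w,w'\}$ is counted by at most two cells. Property 1 thus gives $\operatorname{Var}Z\ge2^{-35}\sum_{\mathcal C}\sigma^2_{\mathcal C}$, summed over the cells of all groups. By Lemma 5, $4\tau^2+2=\Omega(KV)=\Omega(V\ell)$. ∎

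## 4 An extension of the shuffle Gaussian that attains the bound

Set $\sigma_0=n^{-1/2}$ and $\sigma_k=2\sigma_{k-1}^{2/3}$, and let $R$ be the first index with $\sigma_R\ge1$. Then $R=O(\ell)$, and $2\sigma_{k-1}\le\sigma_k\le2$ for $k\le R$. For a large constant $C$, put
$$p_k=CVk\,\sigma_{k-1}^{-7/6}/n\quad(1\le k\le R),\qquad p_0=1-\sum_{k\ge1}p_k .$$
By (2), $p_0\ge1/2$.

The public coins independently give each user a level $k$ with probability $p_k$, and an offset $u_i$ uniform on $[-3k,3k]$. She sends
$$Y_i=x_i\mathbf 1\{k<R\}+u_i+\mathcal N(0,4\sigma_k^2).$$
The server outputs $(\sum_iY_i-\sum_iu_i)/(1-p_R)$.

**Theorem 2 (Shuffle Gaussian with offsets).** Under (2) and for $\epsilon\le1$, this protocol is $(\epsilon,\delta)$-DP and has MSE $O(V\log\log n)$.

*Proof.* The estimate is unbiased. Its variance is
$$O\Big(np_R+\sum_knp_k\sigma_k^2\Big)=O\Big(VR+V\sum_{k\ge1}k\sigma_{k-1}^{1/6}\Big)=O(VR).$$

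For privacy, condition on the target's level $r<R$ and her offset. (A level-$R$ report ignores the data.) Her two possible means $t,t'$ differ by at most one. Pass between her two report laws through the hybrids
$$\mathcal N(t,4\sigma_r^2),\ \mathcal N(t,\sigma_{r+1}^2),\dots,\mathcal N(t,\sigma_R^2),\ \mathcal N(t',\sigma_R^2),\dots,\mathcal N(t',\sigma_{r+1}^2),\ \mathcal N(t',4\sigma_r^2).$$
For each consecutive pair $\alpha,\alpha'$ there is a $k>r$ such that both standard deviations lie in $[\sigma_{k-1},\sigma_k]$ and the means are within $\sigma_k$. Each $k$ is used at most three times.

Whatever her input, another user has level $k$ and a mean within $\sigma_k$ of that of $\alpha$ with probability $p_k\sigma_k/(3k)$. Her density is then at least $\Omega(\sigma_{k-1}/\sigma_k)$ times that of $(\alpha+\alpha')/2$. So each other user independently acts as a clone, sampling from $(\alpha+\alpha')/2$, with probability $\Omega(CV\sigma_{k-1}^{-1/6}/n)$.

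Reveal the coins, the set of clones, and the reports of everyone except the clones and the target. What remains is a post-processing of the numbers of draws from $\alpha$ and from $\alpha'$, and the likelihood ratio is the ratio of these two numbers. By a Chernoff bound, as in [2, 8], the step is $(\epsilon\sigma_{k-1}^{1/12}/54,\ \delta/(9R))$-indistinguishable. Since $\sum_k\sigma_{k-1}^{1/12}<18$, the steps combine to $(\epsilon,\delta)$. ∎

## 5 Conclusion

In the range of Theorem 1, the optimal error of single-message summation is $\Theta(\epsilon^{-2}\log(1/\delta)\log\log n)$. No choice of randomizers, public coins or analyzer reaches the central Gaussian mechanism, and Gaussian noise with a linear analyzer is optimal up to a constant.

The result is asymptotic, and its constants are far from practical. The lower bound needs $\epsilon$ below a small constant, because of Lemma 5. Extending it to all $\epsilon\le1$ remains open.

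## References

1. H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201.
2. B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
3. J. Borcea, P. Brändén. The Lee–Yang and Pólya–Schur programs I. Invent. Math., 2009.
4. J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. J. Amer. Math. Soc., 2009.
5. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
6. A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
7. Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling. SODA 2019.
8. V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.
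9. J. Fox, B. Sudakov. Dependent random choice. Random Structures Algorithms, 2011.
10. B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh. Private counting from anonymous messages. arXiv:2106.04247.
11. B. Ghazi, R. Kumar, P. Manurangsi, R. Pagh, A. Sinha. Differentially private aggregation in the shuffle model: almost central accuracy in almost a single message. arXiv:2109.13158.
12. O. Heilmann, E. Lieb. Theory of monomer-dimer systems. Comm. Math. Phys., 1972.
13. S. P. Liew, T. Takahashi. Shuffle Gaussian mechanism for differential privacy. arXiv:2206.09569.
14. E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. 2022.
15. S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.
16. D. Wagner. Multivariate stable polynomials: theory and applications. Bull. Amer. Math. Soc., 2011.

# Supplementary Material

## A Additional Proofs

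Let $\mu_{i,x}$ be the law of user $i$'s message on input $x$. Put
$$\bar\mu_i=\mathbb E_{x\in\mathcal G}\,\mu_{i,x},\qquad\Lambda=\sum_j\mu_{j,0}.$$
The *state* of user $i$ is $(X_i,Y_i)$, with law $m_i$. Write $\bar x$ for $x$ rounded down to a multiple of $1/Q$.

### A.1 The ladder

The *ladder* is the following Markov chain. From user $i_t$, draw $x_t$ uniformly from $\mathcal G$ and $y_t\sim\mu_{i_t,x_t}$. Then set $i_{t+1}=j$ with probability $\mu_{j,0}(y_t)/\Lambda(y_t)$, or uniformly if $\Lambda(y_t)=0$.

Given a starting user $i_0$ and a number $h$, we use this notation.

- $\mathbb P$ is the law of the ladder, and $p_t,q_t$ are the laws of $i_t,y_t$.
- $\mathbb P^\circ$ is the ladder killed as soon as $\bar\mu_{i_t}(y_t)>e^{-0.49h}\Lambda(y_t)$.
- $\mathrm{Sh}_t(i)=\{y:p_t(i)\bar\mu_i(y)\le e^{-h/5}q_t(y)\}$. These are the messages that $i$ *shares* with many other users at time $t$.

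Given the past up to $i_{t-1}$, the killed ladder satisfies
$$\mathbb P^\circ(y_{t-1}=y,\ i_t=j)\le2e^{-0.49h}m_j(0,y),\qquad\mathbb P^\circ(i_t=j)\le e^{-0.49h}.\tag{7}$$

**Lemma 6.** There are a starting user, a number $h=\Omega(\sqrt{\log n})$, an integer $K\le T\le\lceil\ell^3\rceil$, and a probability law $\mathbb Q\le e^{o(h)}\mathbb P^\circ$ on ladders ending at $y_T$, with these properties.

(a) The values $\bar x_1,\dots,\bar x_T$ are deterministic. No user can occur at two different times in $[T]$.

(b) For every $z$ in the support of $y_T$, every $t\in[K]$ and every $i$,
$$\mathbb Q(y_T=z)\ge e^{-1.03h}\Lambda(z),\qquad\mathbb Q(i_t=i\mid y_T=z)\le e^{0.06h}p_t(i).$$

(c) Almost surely, $\sum_{t=1}^K\bar\mu_{i_t}(\mathrm{Sh}_t(i_t))\ge K/10$.

*Proof.* **Step 1: precise reports are covered many times.** Let $\hat x_i(y)=\mathbb E[X_i\mid Y_i=y]$ and $v_i=\mathbb E(X_i-\hat x_i(Y_i))^2+1/n$. Revealing the senders shows that $\sum_iv_i\le\tau^2+1\le Q$.

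Fix $i$, and put $r=\sqrt{Qv_i}$ and $E=\{y:\bar\mu_i(y)>Qr\Lambda(y)\}$. Let $E_x$ be the set of $y\in E$ with $|\hat x_i(y)-x|\le r$. Testing whether some message lies in $E_x$ gives
$$\mu_{i,x}(E_x)\le e^\epsilon\Lambda(E_x)+H_\omega(\mathbf 0^{i\to x},\mathbf 0).$$
Each $y$ lies in $E_x$ for at most a fraction $5r$ of the $x\in\mathcal G$. Averaging over $x$ and using Markov's inequality yields
$$\bar\mu_i(E)\le2/Q+5e^\epsilon r\Lambda(E)+\Delta=O(1/Q).\tag{8}$$

**Step 2: inequalities along a typical ladder.** Start the ladder at a uniform user. Write $P(\cdot\mid\cdot)$ for conditional probabilities evaluated at the realized values, and let $i_{-1}$ denote no conditioning. For $-1\le s\le t$ with $t\ge0$, define
$$\rho(s,t)=\log\frac{\Lambda(y_t)}{P(y_t\mid i_s)},\qquad h_t=\rho(-1,t),\qquad h_{-1}=\log n.$$
With probability $1-o(1)$, the following hold for all times up to $\lceil\ell^3\rceil$, with additive error $O(\log Q)$:
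$$\rho(s',t)\le\rho(s,t)\le\log n\qquad(s\le s'\le t),\tag{9}$$
$$\log P(i_t\mid i_s)\le-\rho(s,t-1)\qquad(s<t),\tag{10}$$
$$\rho(t,t)\ge h_{t-1}/2.\tag{11}$$
In (10), $\rho(-1,-1)$ means $h_{-1}$.

To see this, recall that a sample $\xi\sim P$ satisfies $P(\xi)\ge P'(\xi)/Q$ except with probability $1/Q$, for any law $P'$.

- For (9), compare $P(y_t\mid i_{s'})$ with $P(y_t\mid i_s)$, and compare $P(y_t)$ with $\Lambda/n$.
- For (10), compare the law of $y_{t-1}$ given $(i_s,i_t)$ with $\mu_{i_t,0}$.
- For (11), compare $P(i_t)$ with the law proportional to $v_i$ to get $v_{i_t}\le Q^2P(i_t)$. Then use (8) and (10).

Stop at the first time $t^*$ at which $h_t\le\sqrt{\log n}$ or $t=\lceil\ell^3\rceil$. Until then $\log Q=o(h_t)$ and $h_t\ge0.499h_{t-1}$. In particular $t^*\ge\ell/2$.

**Step 3: choosing a block.** Divide $[0,t^*]$ into consecutive blocks $[s,s+K]$, dropping any remainder. There are at least $400$ blocks. The increments $\log(h_{s+K}/h_{s-1})$ sum to at most $o(1)$, and each is at least $-0.7(K+1)$. Hence at least a ninth of the blocks satisfy
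$$\log(h_{s+K}/h_{s-1})\le0.1(K+1).\tag{12}$$

For each block, let $T$ be the last time in $[s-1,t^*]$ minimizing $\lfloor\log_{1.01}h_t\rfloor$. Discard the block if $T<s+K$ or if $\rho(s,T)-\rho(s+K,T)>0.04h_T$. By (9) and (11), each value of $T$ accounts for at most $26$ discarded blocks.

If $h_{t^*}\le\sqrt{\log n}$, then $T=t^*$ for every block. Otherwise there are at least $\ell^2$ blocks and only $O(\ell)$ values of $T$, since different values give different minima. In both cases some block satisfying (12) survives.

For this block, let $h$ be $h_T$ rounded down to a power of $1.01$. Then $h_t\ge h$ on $[s-1,T]$, and
$$\rho(t,t)\ge0.49h\ \ (s\le t\le T),\qquad\rho(s,T)\le1.02h,\qquad\rho(s,T)-\rho(s+K,T)\le0.05h.\tag{13}$$

Put $g_t=\rho(s,t)$. Call a time $t\in(s,s+K]$ *shared* if
$$P(i_t\mid i_s)\,\bar\mu_{i_t}(y_t)\le e^{-h/5}P(y_t\mid i_s).$$
By (9) and (11), $g_t\ge0.49g_{t-1}$ at every such $t$, shared or not. If $t$ is not shared, (10) gives
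$$g_t\ge g_{t-1}+\rho(t,t)-h/5-O(\log Q)\ge1.29\,g_{t-1}.$$
Also $g_{s+K}/g_s\le3e^{0.1(K+1)}$ by (12). The fraction $f$ of shared times thus satisfies $0.25(1-f)-0.72f\le0.1+o(1)$, so $f\ge0.15$.

Apply Azuma's inequality, with a union bound over the $\ell^{O(1)}$ choices of $(s,h)$. With probability $1-o(1)$, the conditional probabilities of being shared, given the past up to $i_t$, sum to at least $K/10$.

**Step 4: conditioning.** Some choice of $(s,T,h)$ succeeds with probability $\ell^{-O(1)}$. Fix it and a suitable user $i_s$, and shift time so that $s=0$. We obtain an event of $\mathbb P$-probability $\ell^{-O(1)}$ on which (13) and (c) hold. By (13), ladders in this event are not killed.

Remove the ladders that repeat a user. By (7), their mass is at most $T^2e^{-0.49h}$. Fix the most likely sequence $(\bar x_t)$. Color the users with colors in $[T]$ and require $i_t$ to have color $t$. A random coloring retains a fraction $T^{-T}$ on average, so some coloring does.

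The remaining event $\mathcal E$ has probability $p=e^{-o(h)}$. Remove the endpoints $z$ with $\mathbb P(\mathcal E,y_T=z)<p\,q_T(z)/2$, which loses at most half of its mass. Let $\mathbb Q$ be $\mathbb P$ conditioned on what is left.

Properties (a), (c) and the first part of (b) now follow. On $\mathcal E$, (13) gives $P(y_T\mid i_K)\le e^{0.05h}q_T(y_T)$. By the Markov property, for $t\le K$,
$$\mathbb P(\mathcal E,\ i_t=i,\ y_T=z)\le e^{0.05h}p_t(i)\,q_T(z).$$
This gives the second part of (b). ∎

### A.2 Proof of Lemma 3

**Exchanges.** Draw $z$ from the $\mathbb Q$-law of $y_T$, and two independent ladders from $\mathbb Q(\cdot\mid y_T=z)$. Call their users $a_t$ and $b_t$, and mark their inputs and messages with superscripts. Draw $s\in[K]$ and $x'\in\mathcal G$ uniformly, and draw $y'\sim\mu_{b_s,x'}$. Let $\Gamma$ be this law restricted, without normalizing, to the event $y'\in\mathrm{Sh}_s(b_s)$.

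An outcome defines an *exchange*, which is the following pair of assignments.

| User | $\gamma^-$ | $\gamma^+$ |
|---|---|---|
| $a_1$ | absent | $(x^a_1,y^a_1)$ |
| $a_t$, $1<t\le T$ | $(0,y^a_{t-1})$ | $(x^a_t,y^a_t)$ |
| $b_s$ | $(x^b_s,y^b_s)$ | $(x',y')$ |
| $b_t$, $s<t\le T$ | $(x^b_t,y^b_t)$ | $(0,y^b_{t-1})$ |

By Lemma 6(a), a user can appear twice only as $a_t=b_t$. In that case take the first such $t\ge s$ and delete the rows of all later times. Give this user the $\gamma^-$ entry of $a_t$ and the $\gamma^+$ entry of $b_t$.

In either case, the messages of $\gamma^+$ are those of $\gamma^-$ together with $y'$. The values of $\gamma^+$ exceed those of $\gamma^-$ in total by
$$w=W_s+\bar x',\qquad W_s=\sum_{1\le t<s}\bar x_t,$$
up to an error $O(T/Q)$. The exchange thus trades the phantom $(y',w)$ for the user $a_1$.

**Exchanges are spread.** Define the *label* $\chi=(a_1,s,\bar x',y')$ and its weight $r(\chi)=p_1(a_1)q_s(y')$. We claim that for every nonempty assignment $c$,
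$$\Gamma(c\subseteq\gamma^-,\ \chi)\le e^{-0.1h}m(c)\,r(\chi),\qquad\Gamma(c\subseteq\gamma^+)\le e^{-0.4h}m(c).\tag{14}$$

We suppress factors $e^{o(h)}$, which include all factors $2^{O(T)}$. We may therefore fix the row of the table in which each pair of $c$ occurs, and bound $\mathbb Q$ by $\mathbb P^\circ$.

Consider one killed ladder and process its constraints in time order. Each constraint costs at most twice its factor in $m(c)$. For the earliest constraint, (7) gives an additional factor $e^{-0.49h}$. Fixing $a_1$ costs $p_1(a_1)$, and fixing $y'$ costs $q_s(y')$.

There is one exception, which arises when both $y'$ and the user $b_s$ are fixed. Sharing then gives $p_s(b_s)\bar\mu_{b_s}(y')\le e^{-h/5}q_s(y')$, so the additional factor is $e^{-0.2h}$.

Suppose $c$ constrains only one ladder. For $\gamma^+$, the other ladder sums out at no cost, which leaves $e^{-0.49h}m(c)$. For $\gamma^-$, sum out the other ladder given $z$ using Lemma 6(b). This contributes $e^{0.06h}$ times its factor in $r(\chi)$. The total is at most $e^{-0.14h}m(c)r(\chi)$.

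Suppose $c$ constrains both ladders. Sum out the last input and message of ladder $a$ in the case of $\gamma^-$, and of ladder $b$ in the case of $\gamma^+$. These are not constrained by $c$. If $j$ is the last user of that ladder, joining the two ladders at $z$ costs
$$\frac{\bar\mu_j(z)}{\mathbb Q(y_T=z)}\le e^{-0.49h+1.03h}=e^{0.54h}$$
relative to independent killed ladders. The resulting exponents are $0.54-0.49-0.2$ for $\gamma^-$ and $0.54-0.49-0.49$ for $\gamma^+$. This proves (14).

**Making the phantom independent of the removed user.** Call $\chi$ *regular* if $\Gamma(\chi)\ge r(\chi)/Q^2$. Since $\sum_\chi r(\chi)\le KQ$, the irregular labels have $\Gamma$-mass at most $K/Q$. Fix a value $z^*$ given which their mass is still at most $K/Q$.

Split $[1/2,1)$ into $2^{16}$ equal bins. By Lemma 6(c), $y'$ is shared with probability at least $1/10$ given $z^*$. For one of the two parities, the event
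$$\mathcal H=\{y'\text{ is shared and the bin of }x'\text{ has that parity}\}$$
therefore has probability at least $1/20$ given $z^*$.

Given $z^*$ and $\mathcal H$, the user $a_1$ is independent of $(y',w)$. Let $\pi$ and $\nu_0$ be their laws.

Draw $B$ independent labels given $z^*$ and $\mathcal H$. For each regular label $\chi$, draw a fresh exchange from $\Gamma(\cdot\mid\chi)$, *no longer conditioning on $z^*$*. For an irregular label, use empty assignments.

By (14), each $\gamma^-$ is $Q^2e^{-0.1h}$-spread given its label. By Lemma 6(b), a regular label is drawn with probability at most
$$20e^{0.12h}r(\chi)\le20Q^2e^{0.12h}\,\Gamma(\chi).$$
So each $\gamma^+$ is unconditionally $e^{-0.2h}$-spread. In particular, the $B$ exchanges use disjoint sets of users except with probability $e^{-\Omega(h)}$. All labels are regular except with probability $20BK/Q$.

Now draw the users' states and compare two procedures.

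1. Plant all the $\gamma^-$, remove the users $a_1$, and add the phantoms $(y',w)$.
2. Plant all the $\gamma^+$.

Outside the exceptional events, they give the same multiset of messages and totals within $O(BT/Q)$. By Lemma 2, applied given the labels, the planting in the first procedure can be omitted at cost $e^{-\Omega(h)}$. By Lemma 2 again, so can the planting in the second. Hence $\mathsf U^-\nu_0^B$ and $\mathsf U$ are $Q^{-1+o(1)}$-close.

**Cells and groups.** For $s\in[K]$ and each bin $k$ of the chosen parity, put
$$\mathcal C_{s,k}=\{W_s+\bar x:\ x\in\mathcal G\text{ in bin }k\},$$
and let $\mathcal W$ be the union of these sets. Since $W_{s+1}-W_s\ge1/2$, property 1 holds. Let $\nu$ be $\nu_0$ mixed with weight $1/Q$ with the uniform law on $\mathcal Y\times\mathcal W$. This adds at most $B/Q$ to the closeness parameter.

Let $\beta_{s,k}=\Pr(\mathcal H\mid z^*,s,k)$. Its average over all $(s,k)$ is at least $0.05$, so at least $4\%$ of the pairs have $\beta_{s,k}\ge\kappa$. Hence at least $K/50$ values of $s$ have at least $2^{16}/50>1000$ such bins. For each such $s$, choose $1000$ of these cells as a group.

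For a chosen cell $\mathcal C=\mathcal C_{s,k}$, let $\alpha_{\mathcal C}$ be the law of $y'$ given $(z^*,s,k)$. Let $\nu_{\mathcal C}$ be the law of $(y',w)$ given in addition $\mathcal H$. Property 2 follows from $\beta_{s,k}\ge\kappa$.

Finally, let $\alpha_0=\mathbb E[\mu_{b_s,0}\mid z^*,s]$. Given $X$, the list of $\mathsf U$ with an extra message from $\mu_{i,x}$ can be produced from the list of the database $X^{i\to x}$, by adding a message from $\mu_{i,X_i}$. By post-processing [5], convexity of $H$, and (3),
$$H(P_{\alpha_0},P_{\alpha_{\mathcal C}})\le2^{16}\Delta=O(\sqrt\delta).$$
This is property 3. ∎
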